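# Discriminability of invariant neural networks with few filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A Group Representation Network is invariant under a finite linear group $G$ by construction, but it may confuse inputs from different orbits. We ask how many filters its first layer needs if one fixed choice of weights is to separate all orbits. The known general bounds are linear in the input dimension. We prove that, if the input representation embeds in $m$ copies of the regular representation, then the response histograms of more than $16(m+2)\log_2(2|G|)$ generic filters in regular channels determine every orbit. Groups derived from the parity problem show that the order $m\log|G|$ cannot be lowered in general.

For a permutation channel with $N$ nodes and $p$ free parameters, $O((p+\log\log N)\log N)$ generic filters separate by their histograms every pair of inputs that any number of filters can. In particular, the least number of sorted projections which determine every multiset of $N$ points in $\mathbb R^d$ has order $d\log N$ whenever $d\ge\max(2,\log\log N)$.

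## 1. Introduction

An invariant pattern classifier should ignore a given group of transformations, and it should ignore nothing else. Weight sharing guarantees the first property. The second is called *discriminability*.

Wood and Shawe-Taylor [16] showed how to build a feedforward network invariant under any finite linear group, and counted its free parameters. They observed that a perfectly discriminating network could recognize orbits without being trained, by comparison with stored outputs. They also conjectured that additional free parameters make perfect discrimination more likely. This leaves the question of how many are needed.

We answer this question, up to a constant factor in the worst case, for networks which pool the responses of a regular hidden layer. The number of filters need exceed the number required to read the input without loss by only a factor $O(\log|G|)$. For example, $1009$ generic filters separate all grey-scale $1024\times1024$ images up to periodic translation. The bound of [4] asks for more than two million.

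We first describe the networks and review earlier work. In Section 2 we prove the main theorem. In Section 3 we treat other permutation representations, deferring one proof to Appendix A. Section 4 contains examples which give lower bounds. In Section 5 we draw some consequences for networks, and Section 6 concludes.

### 1.1. Channels, filters and histograms

Let the finite group $G$ act linearly on a real vector space $V$ of dimension $n\ge1$. In a Group Representation Network (GRN), each layer carries a representation of $G$ and each weight matrix is a homomorphism of representations.

A *channel of type $H$*, for a subgroup $H$, is a set of $N=[G:H]$ hidden nodes indexed by the cosets $Hg$. By [16, Theorem 3.3], the weights from the input to such a channel are determined by one $H$-invariant linear functional $w$ on $V$. The node $Hg$ then has net input $w(gx)$. We call $w$ the *filter* of the channel. The dimension $p$ of the space of filters is the *parameter dimension* of [16]. When $H$ is trivial the channel is *regular*, and $p=n$.

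The *histogram* of the input $x$ under $w$ is the multiset
$$h_w(x)=\{\,w(gx): Hg\in H\backslash G\,\}.$$
It depends only on the orbit $Gx$. Applying an activation function to each node of the channel and summing gives a function of $h_w(x)$. Conversely, if we may vary the threshold of a logistic activation function, these sums recover $h_w(x)$ (Section 5). Histograms therefore describe exactly what a network with one hidden layer can extract from a given set of filters.

### 1.2. Earlier work on discriminability

Discriminability under permutation groups was studied by Shawe-Taylor [15]. Ravanbakhsh [14] proved that regular channels give universal approximation when their number is unbounded. Pacini, Dong, Lepri and Santin [12] characterized the pairs of inputs which an architecture can separate when the weights may depend on the pair. Finite data sets are considered in [5].

We require one set of weights to separate all pairs of orbits. Dym and Gortler [6] and Amir et al. [2] showed that $2n+1$ generic members of a suitable separating family are enough. For finite groups, Cahill, Iverson, Mixon and Packer [4] use $2n$ generic filters and keep the largest response of each. Balan and Tsoukanis [3] use sorted responses, and show that injectivity on orbits implies stability. Their general bounds on the number of filters are also linear in $n$. We know of no earlier sublinear bound for cyclic translations of arbitrary real signals.

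For the symmetric group permuting $N$ points of $\mathbb R^d$, the question belongs to discrete tomography. In the plane, Matoušek, Přívětivý and Škovroň [10] proved that $O(\log N\log\log N)$ generic projections suffice. In general dimension, the bounds of Dym et al. [7] have order $d\log N$ from below and $dN$ from above.

Our proofs borrow several ideas. Lemma 1.1 is the usual entropy proof of the edge-isoperimetric inequality, familiar from lower bounds for two-query codes [8]. Alon, Bucić and Sauermann [1] combine an inequality of this kind with genericity to count unit distances. In Appendix A, the passage to a dense edge-coloured graph is in the spirit of [10], and the nested partitions resemble the forests of Nagamochi and Ibaraki [11].

### 1.3. Definitions and notation

Logarithms are to base $2$, except for $\ln$. A property holds for *generic* parameters if it holds outside a set of Lebesgue measure zero.

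We write $\mathbb R[G]$ for the regular module, regarded as the functions on $G$ with $(a\xi)(g)=\xi(a^{-1}g)$. We write $m(V)$ for the least $m$ such that $V$ embeds in $\mathbb R[G]^m$. This is the least number of regular channels whose net inputs can determine $x$. It equals $1$ for an irreducible module or a transitive permutation module. It equals $c$ for images with $c$ colours under periodic translation.

Let $Z$ be a random element of a finite set, and let $P$ be a partition of that set. We write $\operatorname{Ent}(P)$ for the Shannon entropy of the block containing $Z$.

**Lemma 1.1.** *Let the partition $Q$ be coarser than $P$, and let $Y$ be a random variable. Suppose that, with probability at least $\delta$, the conditional law of $Z$ given $Y$ is uniform on two points which lie in one block of $Q$ and in different blocks of $P$. Then $\operatorname{Ent}(P)-\operatorname{Ent}(Q)\ge\delta$.*

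**Proof.** The difference is the entropy of the $P$-block given the $Q$-block. Conditioning further on $Y$ cannot increase it. Each of the specified values of $Y$ leaves one bit. □

## 2. Regular layers

In this section all channels are regular.

**Definition 2.1.** The filters $w_1,\dots,w_k\in V^*$ *discriminate perfectly* if, for all $x,y\in V$, the equalities $h_{w_i}(x)=h_{w_i}(y)$ for $i=1,\dots,k$ imply $y\in Gx$.

We now state our main result.

**Theorem 2.2.** *Let $V$ be a finite-dimensional real module for the finite group $G$, and let $m=m(V)$. If*
$$k>16\,(m+2)\log(2|G|),$$
*then $k$ generic filters discriminate perfectly.*

Only the filters are generic here. There are no exceptional inputs.

The proof examines the vectors which a confused pair of orbits forces the filters to annihilate. Genericity says that each filter uses, on average, only a small part of any submodule. Entropy says that not many of these parts can be independent. We compare the two statements at every scale of dimension.

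### 2.1. Difference vectors

We may assume that $V=\mathbb R[G]^m$. Indeed, restriction of filters to a submodule is a linear surjection which preserves perfect discrimination, so the general case follows by Fubini's theorem.

Fix one matrix realization of each irreducible real representation of $G$, and let $F_0$ be the field generated by all their entries. This field is countable. Generically, therefore, the $kn$ coefficients of $w_1,\dots,w_k$ are algebraically independent over $F_0$, and we assume that they are.

Suppose that $x$ and $y$ lie in different orbits and have the same $k$ histograms. Then there are permutations $\pi_1,\dots,\pi_k$ of the set $G$ such that the *difference vectors*
$$u_{i,g}=gx-\pi_i(g)y\qquad(1\le i\le k,\ g\in G)$$
satisfy
$$w_i(u_{i,g})=0,\qquad u_{i,g}\ne0. \tag{1}$$

For a submodule $M$ of $V$, let $U_i(M)$ be the linear span of those $u_{i,g}$, $g\in G$, which lie in $M$. Let $\varphi(M)$ be the proportion of pairs $(i,g)$ with $u_{i,g}\in M$. Thus $\varphi(0)=0$ and $\varphi(V)=1$.

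### 2.2. Counting parameters in a submodule

**Lemma 2.3.** *For every submodule $M$,*
$$\sum_{i=1}^k\dim U_i(M)\le(m+2)\dim M .$$

**Proof.** Let $s=\dim M$, and write $M$ as a direct sum of irreducible submodules. Each is the image of a homomorphism $E\to\mathbb R[G]^m$, where $E$ is one of our fixed irreducible modules.

A homomorphism $E\to\mathbb R[G]$ sends $v$ to the function $g\mapsto\ell(g^{-1}v)$, for some $\ell\in E^*$. A homomorphism into $\mathbb R[G]^m$ is therefore specified by $m\dim E$ real numbers. Hence $M$ has a basis with entries in a field generated over $F_0$ by $ms$ numbers.

Let $x'$ and $y'$ be the orthogonal projections of $x$ and $y$ on $M$. Adjoin their $2s$ coordinates in this basis. We obtain a field $F$, of transcendence degree at most $(m+2)s$ over $F_0$, which contains the entries of $x'$ and $y'$.

The projection commutes with $G$. So if $u_{i,g}\in M$, then $u_{i,g}=gx'-\pi_i(g)y'$, and this vector has entries in $F$. By (1), the coefficients of $w_i$ satisfy $r_i=\dim U_i(M)$ independent linear equations over $F$. Adjoining them raises the transcendence degree by at most $n-r_i$. Consequently
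$$kn\le(m+2)s+\sum_i(n-r_i),$$
which is the required inequality. □

We shall also meet subspaces which are not submodules. The next lemma replaces them by submodules of comparable dimension.

**Lemma 2.4.** *Let $S$ be a subspace of $V$. Let $S^\circ$ be the span of all vectors $u$ such that $au\in S$ for at least half of the elements $a\in G$. Then $S^\circ$ is a submodule, and $\dim S^\circ\le2\dim S$.*

**Proof.** The set of such vectors is $G$-invariant, so $S^\circ$ is a submodule. Choose a basis $u_1,\dots,u_r$ of $S^\circ$ from this set. For uniformly random $a$, the vectors $au_1,\dots,au_r$ are linearly independent, and on average at least $r/2$ of them lie in $S$. □

### 2.3. Entropy against dimension

Let $Z$ equal $gx$ or $gy$, each with probability $1/2$, where $g$ is uniform on $G$. For a subspace $S$, let $\operatorname{Ent}(S)$ denote the entropy of the coset $Z+S$. This function takes finitely many values, and
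$$\operatorname{Ent}(V)=0,\qquad \operatorname{Ent}(0)\le\log(2|G|).$$

For each $\lambda>0$, choose a subspace $S_\lambda$ which minimizes $\operatorname{Ent}(S)+\lambda\dim S$, and put $s(\lambda)=\dim S_\lambda$. Note that $s(\lambda)=0$ for $\lambda>\log(2|G|)$.

The minimum value is a continuous piecewise linear function of $\lambda$. It tends to $0$ as $\lambda\to0$ and never exceeds $\operatorname{Ent}(0)$. Its derivative is $s(\lambda)$ except at finitely many points. Therefore
$$\int_0^\infty s(\lambda)\,d\lambda\le\log(2|G|). \tag{2}$$

**Lemma 2.5.** *For every submodule $M$ and every $\lambda>0$,*
$$\varphi(M)-\varphi(S_\lambda^\circ)\le\frac{2(m+2)}{k}\,\lambda\dim M .$$

**Proof.** Write $S=S_\lambda$. Fix $i$ and $a\in G$, and put $S'=S+aU_i(M)$. Let $\delta_{i,a}$ be the proportion of $g\in G$ for which $u_{i,g}\in M$ and $au_{i,g}\notin S$.

We can generate $Z$ by choosing $g$ uniformly and then tossing a coin to decide between $agx$ and $a\pi_i(g)y$. For the elements $g$ just counted, these two points agree modulo $S'$ and differ modulo $S$. Lemma 1.1 and the minimality of $S$ give
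$$\delta_{i,a}\le\operatorname{Ent}(S)-\operatorname{Ent}(S')\le\lambda\dim U_i(M).$$
Average over $a$, sum over $i$, and apply Lemma 2.3. With $i,g,a$ independent and uniform, we obtain
$$k\,\Pr\big[u_{i,g}\in M,\ au_{i,g}\notin S\big]\le\lambda(m+2)\dim M .$$

The probability that $u_{i,g}$ lies in $M$ but not in $S^\circ$ is at least $\varphi(M)-\varphi(S^\circ)$. For such a vector, $au_{i,g}\notin S$ for more than half of all $a$. The left side is therefore at least $\frac k2\big(\varphi(M)-\varphi(S^\circ)\big)$. □

**Proof of Theorem 2.2.** For $j=0,1,2,\dots$ define
$$\psi_j=\max\{\varphi(M): M\text{ a submodule},\ \dim M<2^j\},\qquad
\lambda_j=\inf\{\lambda>0:s(\lambda)<2^{j-1}\}.$$
Then $\psi_0=0$, and $\psi_j=1$ once $2^j>n$.

If $s(\lambda)<2^{j-1}$, Lemma 2.4 gives $\varphi(S_\lambda^\circ)\le\psi_j$. Apply Lemma 2.5 to a submodule attaining $\psi_{j+1}$, and take the infimum over these $\lambda$. This yields
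$$\psi_{j+1}-\psi_j\le\frac{4(m+2)}{k}\,2^j\lambda_j. \tag{3}$$

For $0<\lambda<\lambda_j$ we have $2^j\le2s(\lambda)$. Hence, by (2),
$$\sum_{j\ge0}2^j\lambda_j=\int_0^\infty\sum_{j:\,\lambda<\lambda_j}2^j\,d\lambda\le\int_0^\infty4s(\lambda)\,d\lambda\le4\log(2|G|).$$
Summing (3) over $j$ now gives $k\le16(m+2)\log(2|G|)$. This contradicts the hypothesis, so no confused pair of orbits exists. □

## 3. Other permutation representations

A regular channel is impractical when $G$ is very large, and we then use channels of type $H$. These may confuse some orbits however many filters we take. We therefore ask how soon further filters cease to help.

**Definition 3.1.** Let $W$ be a linear space of filters of type $H$. The filters $w_1,\dots,w_k\in W$ *exhaust* $W$ if any two inputs with equal histograms under all the $w_i$ have equal histograms under every $w\in W$.

Usually $W$ is the space of all filters of type $H$, but it may also be, for example, the space of filters with a given receptive field. The answer depends on a geometric statement in which the group does not appear.

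**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $p,N\ge1$ and*
$$k\ge C\,(p+\log\log 2N)\log 2N .$$
*Let the coordinates of $w_1,\dots,w_k\in\mathbb R^p$ be algebraically independent over $\mathbb Q$. Then every multiset of $N$ points in $\mathbb R^p$ is determined by its images, as multisets, under the $k$ maps $z\mapsto w_i\cdot z$.*

The proof is given in Appendix A.

**Corollary 3.3.** *Let $H$ have index $N$ in $G$, and let $W$ be a space of filters of type $H$, of dimension $p\ge1$. If $k$ is as in Theorem 3.2, then $k$ generic filters in $W$ exhaust $W$.*

**Proof.** For an input $x$, each coset $Hg$ defines a point $w\mapsto w(gx)$ of $W^*\cong\mathbb R^p$. The histogram $h_w(x)$ is the image of these $N$ points under $w$. By Theorem 3.2, the $k$ given histograms determine the multiset of points, and hence all other histograms. □

## 4. Examples

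The lower bounds in this section apply to every choice of filters, generic or not.

### 4.1. The parity problem

The first simulation in [16] uses the group which inverts an even number of coordinates. Adding cyclic shifts to it gives a worst case for Theorem 2.2.

**Theorem 4.1.** *For every $m\ge1$ and $t\ge3$ there are a group $G$ of order $t2^{t-1}$ and a module $V$ with $m(V)=m$ for which perfect discrimination by regular channels requires at least $mt\ge\frac12m\log|G|$ filters. This remains true if the network is given the joint histogram $\{(w_1(gx),\dots,w_k(gx)):g\in G\}$.*

**Proof.** Let $G$ be generated by the even sign changes and the cyclic shifts of $\mathbb R^t$. The sign changes act on the coordinate axes by distinct characters, and the shifts permute the axes transitively. So $\mathbb R^t$ is absolutely irreducible and occurs $t$ times in $\mathbb R[G]$. Let $V$ be the space of $t\times mt$ matrices, with $G$ acting on the left. Then $m(V)=m$.

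Given $k<mt$ filters, choose a non-zero row vector $u$ such that every filter vanishes on the matrix with first row $u$ and all other rows zero. The matrices with rows $\pm u$ form two orbits, according to the parity of the number of minus signs. Changing the sign of the first row is a bijection between these orbits, and it changes the value of no filter. □

The same bound holds for every module containing this $V$, in particular for $\mathbb R[G]^m$.

### 4.2. Sets of points

We recall the classical cube construction (see [7, 10]). Given vectors $u_1,\dots,u_q$ with $q\ge2$, form the list of their even subset sums and the list of their odd subset sums. Each list has $2^{q-1}$ entries, and the two lists have the same total.

*A linear functional $\ell$ takes the same multiset of values on the two lists if and only if it vanishes on some $u_j$.* Indeed, if $\ell(u_j)=0$, adding or removing $u_j$ matches the values. Conversely, the sums of $e^{\ell}$ over the two lists differ by $\prod_j(1-e^{\ell(u_j)})$.

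Let $S_N$, $N\ge2$, permute the rows $x_1,\dots,x_N$ of an $N\times d$ matrix, and take $H=S_{N-1}$. Node $l$ of a channel receives $a\cdot x_l+b\cdot\sum_rx_r$, so $p=2d$. Put $q=1+\lfloor\log N\rfloor$.

Given at most $(d-1)q$ filters, divide their vectors $a$ into $q$ groups of size at most $d-1$. Choose $u_j\ne0$ orthogonal to the $j$th group. The two lists, padded with zero rows, are different multisets with equal histograms. Together with Theorem 3.2, this gives the following.

**Corollary 4.2.** *For $N\ge2$ and $d\ge\max(2,\log\log N)$, the least number of linear functionals whose sorted values determine every multiset of $N$ points in $\mathbb R^d$ is $\Theta(d\log N)$, with absolute implied constants.*

### 4.3. A layer which needs many filters

Theorem 2.2 involves $m$, whereas Corollary 3.3 involves $p$. This difference is necessary: even when a single channel can copy the input, polynomially many filters may be needed.

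Let $Y=\{1,2,3\}^t$ and $L=4^t$. Let $G=S_L\times S_3^t$ act on lists of $L$ functions $x_l\in\mathbb R^Y$. Use channels carrying this same permutation representation, so that $N=12^t$. A channel replaces $x_l$ by $Ax_l+B\sum_rx_r$, where $A$ and $B$ commute with $S_3^t$. Suppose we are given $k<2^t$ channels, with matrices $A_i,B_i$.

Let $o=(1,\dots,1)$, with indicator function $e_o$. For $j\le t$ and $a\in\{2,3\}$, let $\tau_{j,a}$ be the transposition in the $j$th factor which fixes $a$, and put $u_{j,a}=e_o-\tau_{j,a}e_o$. For every admissible $A$, the function $Au_{j,a}$ changes sign under $\tau_{j,a}$. It therefore vanishes at all $v\in Y$ with $v_j=a$.

The functions fixed by the stabilizer of $o$ form a space of dimension $2^t$. Choose $u_0\ne0$ in this space with $(A_iu_0)(o)=0$ for all $i$. Apply the cube construction to $u_0$ and the $2t$ functions $u_{j,a}$, obtaining two inputs.

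At each $v\ne o$, the two inputs give the same multiset of $L$ responses in every channel. At $v=o$ they do so in the $k$ given channels. However, for generic $A$ none of the $2t+1$ numbers $(Au)(o)$ vanishes. To see that none vanishes identically, take $A=I$ for $u_{j,a}$, and for $u_0$ take the admissible matrix whose row $o$ is $u_0$. So some channel separates the two inputs, and at least $2^t>N^{1/4}$ filters are needed to exhaust this layer.

## 5. Practical issues

### 5.1. Recognition without training

To pass from histograms to finitely many output nodes, we use the following case of the finite witness theorem [2]. *If $D(x,y;b)$ is real analytic on $\mathbb R^n\times\mathbb R^n\times\mathbb R^k$, then for generic $b_1,\dots,b_{2n+1}$, every pair $(x,y)$ with $D(x,y;b_j)=0$ for all $j$ has $D(x,y;b)=0$ for all $b$.*

**Corollary 5.1.** *Let $k$ be as in Theorem 2.2, and let $f$ be the logistic function. For generic filters $w_i$, and then generic thresholds $b_{ij}$, the GRN with one hidden layer and outputs*
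$$o_j(x)=\sum_{i=1}^k\sum_{g\in G}f\big(w_i(gx)-b_{ij}\big),\qquad j=1,\dots,2n+1,$$
*gives different output vectors to any two different orbits. With these weights fixed, every continuous invariant function can be approximated uniformly on any compact set by an ordinary network applied to $o_1,\dots,o_{2n+1}$.*

**Proof.** As a function of $\zeta=e^b$, the term $f(s-b)=1/(1+e^{-s}\zeta)$ has a single pole, at $-e^s$, with residue $e^s$. Hence
$$D_i(b)=\sum_g\big(f(w_i(gx)-b)-f(w_i(gy)-b)\big)$$
vanishes identically only if $h_{w_i}(x)=h_{w_i}(y)$. Each $D_i(b)$ tends to $0$ as $b\to\infty$. So the sum of the $D_i$, taken in $k$ separate variables, vanishes identically only if every $D_i$ does. The first assertion now follows from Theorem 2.2 and the finite witness theorem.

On a compact set, a continuous invariant function is consequently a continuous function of the output vector. Extend this function to $\mathbb R^{2n+1}$ and apply the classical approximation theorem for logistic networks [13]. □

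This network is specified by $k(3n+1)$ numbers. For $V=\mathbb R[G]^m$ with $m$ fixed, that is $O(n\log n)$, whereas $2n$ independent filters contain $2n^2$ weights. The saving is in parameters and not in nodes, since each filter is reused with $2n+1$ thresholds.

### 5.2. Stability and cost

If sorting is available, we also save computation. Give $V$ an invariant Euclidean norm, and put $\rho(x,y)=\min_g\|x-gy\|$. Let $T(x)$ be the concatenation of the $k$ sorted histograms.

**Corollary 5.2.** *Let $k$ be the least integer allowed by Theorem 2.2. For generic filters there are constants $c_1,c_2>0$, depending on the module and the filters, such that*
$$c_1\rho(x,y)\le\|T(x)-T(y)\|\le c_2\rho(x,y)\qquad\text{for all }x,y\in V.$$
*If $G$ is abelian and $V=\mathbb R[G]^m$ with $m$ fixed, then $T$ can be evaluated with $O(n\log^2n)$ arithmetic operations and comparisons.*

**Proof.** That injectivity implies these inequalities is due to Balan and Tsoukanis [3]; we include a short argument. The upper bound holds because $T$ is invariant and Lipschitz.

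For the lower bound, cover $V$ by finitely many closed polyhedral cones on which $T$ is linear. On a product of two such cones, Hoffman's error bound for linear inequalities [9] shows that the distance from $(x,y)$ to the set $\{T(x')=T(y')\}$ is at most a constant times $\|T(x)-T(y)\|$. The function $\rho$ is Lipschitz, and it vanishes on that set by Theorem 2.2.

In the abelian case, each of the $O(\log n)$ channels costs $O(n\log n)$ operations, by the fast Fourier transform and sorting. □

These results concern exact real arithmetic, and the filters of Theorem 2.2 extend over the whole input. We have obtained no estimate of the ratio $c_2/c_1$.

## 6. Conclusions

We have given a quantitative form to the expectation in [16] that free parameters bring discriminability. For regular channels and any finite linear group, at least $m(V)$ filters are necessary for perfect discrimination, and $O(m(V)\log 2|G|)$ generic filters are sufficient. The parity groups require the logarithm.

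For other permutation channels, the parameter dimension $p$ bounds the number of useful filters. Our bound has the optimal worst-case order $p\log N$ when $p$ is at least of order $\log\log N$. It remains to decide whether the term $\log\log N$ can be removed for smaller $p$, and whether particular groups, such as the cyclic ones, need the factor $\log|G|$ at all.

## Appendix A: Proof of Theorem 3.2

Suppose that two different multisets of $N$ points in $\mathbb R^p$ have the same $k$ projections, where $k\ge C(p+\log\log2N)\log2N$ and $C$ is large. By discarding at most three projections, we may assume that $4$ divides $k$.

Cancel the points common to the two multisets. Take the remaining points, with multiplicity, as the vertices of a multigraph, and write $z_v$ for the position of the vertex $v$. Each $w_i$ gives a perfect matching, whose edges we give the *colour* $i$. An edge $uv$ of colour $i$ has $z_u\ne z_v$ and
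$$w_i\cdot(z_u-z_v)=0. \tag{4}$$

Let $e(A)$ be the number of edges inside a vertex set $A$. Among sets with at least two vertices, choose $\Omega$ to maximize $e(A)/(|A|\log|A|)$. Call the maximum $K$, and put $\nu=|\Omega|$. Then
$$\frac{k}{2\log2N}\le K\le\frac k2 .$$

From now on we consider only the vertices and edges inside $\Omega$, and entropy refers to a uniformly random vertex. For any partition $P$ of $\Omega$, maximality gives
$$\#\{\text{edges between blocks of }P\}\ge K\Big(\nu\log\nu-\sum_{A\in P}|A|\log|A|\Big)=K\nu\operatorname{Ent}(P). \tag{5}$$

We shall show that every solution $z:\Omega\to\mathbb R^p$ of (4) is constant. Since $\Omega$ contains an edge, this is a contradiction.

A *state* is a sequence $P=(P_1,\dots,P_p)$ of partitions of $\Omega$, each refining the previous one. We put $P_0=\{\Omega\}$. In the *initial* state all blocks are singletons, and in the *final* state every partition has one block. Write $P\le Q$ if each $Q_c$ is equal to or coarser than $P_c$.

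The *level* of an edge is the least $c$ such that $P_c$ separates its ends, or $\infty$ if there is none. For a colour $i$, define the state $P\cdot i$ as follows. Simultaneously for all $c$, merge the blocks of $P_c$ along those edges of colour $i$ which lie inside a block of $P_{c-1}$. Only edges of level $c$ have any effect on $P_c$. The definition shows that
$$P\le P\cdot i,\qquad P\le Q\ \Rightarrow\ P\cdot i\le Q\cdot i. \tag{6}$$

**Lemma A.1.** *If some sequence of distinct colours leads from the initial state to the final state, then every solution of (4) on $\Omega$ is constant.*

**Proof.** Let $L(P)$ be the space of maps $z:\Omega\to\mathbb R^p$ whose $c$th coordinate is constant on the blocks of $P_c$, for every $c$. For a set $J$ of colours, consider the solutions in $L(P)$ of the equations (4) with colours in $J$. Let $\mu(P,J)$ be the least dimension of this solution space over all real choices of $(w_j)_{j\in J}$. Ranks are determined by minors with rational coefficients, so algebraically independent vectors attain this minimum.

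We claim that $\mu(P,J)\le\mu(P\cdot i,J\setminus\{i\})$ for $i\in J$. Choose the other vectors to attain the right side, and set $w_i=(\varepsilon,\varepsilon^2,\dots,\varepsilon^p)$. On $L(P)$, the equation of an edge $uv$ of colour $i$ and finite level $c$, divided by $\varepsilon^c$, is
$$\sum_{c'\ge c}\varepsilon^{c'-c}(z_u-z_v)_{c'}=0 .$$
Edges of infinite level impose no condition. At $\varepsilon=0$ these equations define $L(P\cdot i)$. The rank of the whole system is at least as large for small $\varepsilon>0$ as at $\varepsilon=0$, which proves the claim.

Applying the claim along the given sequence, we find that the solution space of (4) has dimension at most $p$. The constant maps already have this dimension. □

Order the $k$ colours uniformly at random, as $i_1,\dots,i_k$, and let $P^t$ be the state reached from the initial state by the first $t$ of them. Inequality (5) counts edges of all colours, including those already used. The next lemma allows for this.

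**Lemma A.2.** *Let $\Psi\ge0$ be a non-increasing function on states. Let $\gamma_1,\dots,\gamma_k$ be functions on states such that*
$$\gamma_i(Q)\le4\big(\Psi(P)-\Psi(P\cdot i)\big)+4\big(\Psi(P)-\Psi(Q)\big)\quad\text{whenever }P\le Q. \tag{7}$$
*Put $a_t=\mathbb E\,\Psi(P^t)$. Let $t_0\in\{0,k/2\}$, $0<\kappa\le k$ and $\eta\ge0$, and suppose that*
$$\mathbb E\sum_i\gamma_i(P^t)\ge\kappa(a_t-\eta)\qquad(t_0<t<t_0+k/2).$$
*Then $a_{t_0+k/2}\le\eta+e^{-\kappa/64}a_{t_0}$.*

**Proof.** For $j>t$, inequality (7) with $P=Q=P^t$ gives $\mathbb E\,\gamma_{i_j}(P^t)\le4(a_t-a_{t+1})$.

For $j\le t$, let $P'$ be the state obtained from $i_1,\dots,i_t$ with $i_j$ omitted. By (6), $P'\le P^t$. The pair $(P',i_j)$ has the same law as $(P^{t-1},i_t)$. Thus (7) gives $\mathbb E\,\gamma_{i_j}(P^t)\le8(a_{t-1}-a_t)$.

The sequence $a_t$ is non-increasing, so summation over $j$ yields $\kappa(a_{t+1}-\eta)\le8k(a_{t-1}-a_{t+1})$. Equivalently,
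$$a_{t+1}-\eta\le\Big(1+\frac{\kappa}{8k}\Big)^{-1}(a_{t-1}-\eta).$$
Apply this $k/4$ times, and use $\ln(1+x)\ge x/2$ for $0\le x\le1$. □

We use this lemma twice. The first half of the colours will bring nearly all vertices into one block, and the second half will absorb the rest. Define
$$\Psi_1(P)=\sum_{c=1}^p2^{p-c}\operatorname{Ent}(P_c).$$

**Lemma A.3.** *For $t\ge k/2$ we have $\mathbb E\,\Psi_1(P^t)\le2^pe^{-K/128}\log\nu$.*

**Proof.** Let $\gamma_i(P)$ be $1/\nu$ times the sum of $2^{p-\operatorname{level}(e)}$ over the edges $e$ of colour $i$. Apply Lemma 1.1 to each $P_c$, taking $Y$ to be the edge of colour $i$ through the random vertex, or the vertex itself if there is no such edge. This gives $\Psi_1(P)-\Psi_1(P\cdot i)\ge\gamma_i(P)$. Levels cannot decrease under coarsening, so $\gamma_i(Q)\le\gamma_i(P)$ for $P\le Q$. Hence (7) holds.

Since $2^{p-l}\ge\frac12\sum_{c=l}^p2^{p-c}$, inequality (5) gives
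$$\sum_i\gamma_i(P)\ge\frac1{2\nu}\sum_c2^{p-c}\,\#\{\text{edges between blocks of }P_c\}\ge\frac K2\Psi_1(P).$$
Initially $\Psi_1\le2^p\log\nu$. Now use Lemma A.2 with $t_0=0$, $\kappa=K/2$ and $\eta=0$. □

Let $R_c$ be a largest block of $P_c$, and put
$$\beta_c=1-|R_c|/\nu,\qquad\Phi(P)=\sum_c2^{p-c}\beta_c .$$
The function $\Phi$ is non-increasing. Also $\Phi\le\Psi_1$, because $\operatorname{Ent}(P_c)\ge-\log(1-\beta_c)\ge\beta_c$.

If $\Phi(P)<1/2$, each $R_c$ contains more than half of the vertices. These blocks are then unique and nested. For such a state define
$$b(v)=\sum_{c:\,v\notin R_c}2^{p-c},\qquad\delta_i(P)=\frac1\nu\sum_{uv\text{ of colour }i}|b(u)-b(v)|.$$
The mean of $b$ is $\Phi(P)$.

**Lemma A.4.** *Let $P\le Q$ and $0<\Phi(P)<1/2$. Then:*

1. *$\delta_i(P)\le\Phi(P)$, and $\delta_i(Q)\le\delta_i(P)+\Phi(P)-\Phi(Q)$;*
2. *$\Phi(P)-\Phi(P\cdot i)\ge\delta_i(P)/2$;*
3. *$\sum_i\delta_i(P)\ge K\Phi(P)\ln(1/\Phi(P))$.*

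**Proof.** The function $b$ is non-negative and does not increase at any vertex under coarsening. Each colour is a matching, so part 1 follows from the triangle inequality.

For part 2, let $uv$ have colour $i$, with $b(v)>b(u)$. Let $c$ be least with $v\notin R_c$. Then $u\in R_c$, and the edge has level $c$. Passing to $P\cdot i$ brings $v$ into $R_c$, and so reduces $b(v)$ by at least $2^{p-c}\ge b(v)/2$. Sum this over the matching.

For part 3, nesting shows that $|b(u)-b(v)|$ is the sum of $2^{p-c}$ over those $c$ for which $R_c$ contains exactly one of $u,v$. Apply (5) to each partition $\{R_c,\Omega\setminus R_c\}$. This gives $\sum_i\delta_i\ge K\sum_c2^{p-c}\beta_c\log(1/\beta_c)$, and it remains to note that $\beta_c\le\Phi(P)$. □

We can now finish the proof. Define
$$\chi(0)=0,\qquad\chi(x)=\frac1{\ln(1/x)}\quad(0<x\le e^{-2}),\qquad\chi(x)=\tfrac12\quad(x\ge e^{-2}).$$
This function is non-decreasing and concave. On $(0,e^{-2}]$ we have $\chi'(x)=1/(x\ln^2(1/x))$, taking the left derivative at the endpoint. In particular $\chi'(x)\le2\chi'(y)$ when $x\le y\le2x\le e^{-2}$.

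Put $\Psi_2=\chi\circ\Phi$, and now let
$$\gamma_i(Q)=\begin{cases}\chi'(\Phi(Q))\,\delta_i(Q)&\text{if }0<\Phi(Q)\le e^{-2}/2,\\0&\text{otherwise.}\end{cases}$$
To verify (7), let $P\le Q$, $x=\Phi(Q)$ and $y=\Phi(P)$. We may assume $0<x\le e^{-2}/2$. There are two cases.

(a) If $y\ge2x$, then Lemma A.4 and concavity give
$$\gamma_i(Q)\le x\chi'(x)\le2x\chi'(2x)\le2\big(\chi(y)-\chi(x)\big).$$

(b) If $y<2x$, they give
$$\gamma_i(Q)\le2\chi'(y)\big(\delta_i(P)+y-x\big)\le4\big(\Psi_2(P)-\Psi_2(P\cdot i)\big)+2\big(\chi(y)-\chi(x)\big).$$

Thus (7) holds. When $\Phi\le e^{-2}/2$, part 3 of Lemma A.4 gives $\sum_i\gamma_i\ge K\Psi_2$. Otherwise $\Psi_2\le\frac12\le8\Phi\le8\Psi_1$. In every state, therefore,
$$\sum_i\gamma_i\ge K(\Psi_2-8\Psi_1).$$

By Lemma A.3 we may apply Lemma A.2 with $t_0=k/2$, $\kappa=K$ and $\eta=8\cdot2^pe^{-K/128}\log\nu$. We obtain
$$\mathbb E\,\Psi_2(P^k)\le9\cdot2^pe^{-K/128}\log\nu .$$
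We have $K\ge\frac C4(p+\log\log2N)$ and $\nu\le2N$. For a sufficiently large absolute constant $C$, the right side is therefore less than $1/(2\log\nu)$.

Every state other than the final one has $\Phi\ge1/\nu$, and hence $\Psi_2\ge1/(2\log\nu)$. Some ordering of the colours must therefore reach the final state. Lemma A.1 supplies the required contradiction. □
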